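# EXACT SUPPORT VECTOR CASCADES WITH POLYNOMIALLY MANY SMALL OPTIMIZATIONS AND A POLYNOMIAL-SPACE CONTROLLER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cascade trains a support vector machine (SVM) by optimizing subsets of the data and recombining their support vectors. Suppose that every subset of the $n$ training vectors has a support set (essentially, its set of support vectors) of size at most $s$. It is shown that the exact global optimum can then be reached with polynomially many optimizations, none on more than $s+1$ vectors, for every kernel and every penalty. The subsets are chosen by a controller that sees only indices and comparisons. The controller uses polynomial space, but no polynomial bound on its running time is claimed.

A controller of the same kind solves any convex quadratic program with $N$ variables and constraints using $O(N^7)$ arithmetic operations on the data. Hence SVM training and linear programming have algebraic computation trees of polynomial depth, and a negative answer to Smale's ninth problem would imply $\mathrm P\ne\mathrm{PSPACE}$. Finally, when examples may have individual margins, $s$ cannot be replaced by the number of support vectors of the whole training set.

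## FIELD

This paper concerns the training of support vector machines, and in particular how small and how few the optimizations of an exact cascade can be.

## BACKGROUND

The Cascade SVM is described in H. P. Graf, E. Cosatto, L. Bottou and V. N. Vapnik, *Parallel Support Vector Method and Apparatus*, U.S. Patent 8,135,652, 2012. The patent allows an arbitrary "select" function between layers. Its aim is to reach the global optimum while no optimization is much larger than the set of support vectors. Its convergence argument rests on the finiteness of the number of subsets, and gives no polynomial bound. This leaves open whether any select function makes the optimizations both that small and few.

Known methods achieve one of these two goals. With subproblems of order $s^2$ vectors, $O(s\log n)$ expected rounds suffice, as described in K. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small", J. ACM 42, 1995. The method was applied to SVMs in J. Balcázar, Y. Dai, J. Tanaka and O. Watanabe, "Provably fast training algorithms for support vector machines", Theory Comput. Syst. 42, 2008.

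With subproblems of $s+1$ vectors, the best bounds known to me are randomized and grow like $\exp(\tilde O(\sqrt s))$. They go back to G. Kalai, STOC 1992; J. Matoušek, M. Sharir and E. Welzl, Algorithmica 16, 1996; and B. Gärtner, "A subexponential algorithm for abstract optimization problems", SIAM J. Comput. 24, 1995. Gärtner also proves that deterministic algorithms need exponentially many calls in his abstract model. Natural rules that add one vector at a time are exponential even on geometric inputs, as shown for Wolfe's method in J. De Loera, J. Haddock and L. Rademacher, arXiv:1710.02608, and Y. Disser and N. Mosis, arXiv:2611.12680.

A similar gap exists inside each optimization. The operation counts of ellipsoid and interior point methods depend on the bit length or conditioning of the data. J. Traub and H. Woźniakowski, "Complexity of linear programming", Oper. Res. Lett. 1, 1982, conjectured that linear inequalities cannot be solved in polynomial time over the real numbers. The question is the ninth problem in S. Smale, "Mathematical problems for the next century", Math. Intelligencer 20, 1998.

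The usual model for lower bounds over the reals is the algebraic computation tree, which charges only for operations on the data. Polynomial-depth trees are known for problems defined by fixed hyperplanes, such as knapsack (F. Meyer auf der Heide, J. ACM 31, 1984). For nonlinear problems, D. Grigoriev, "Topological complexity of the range searching", J. Complexity 16, 2000, obtains polynomially many branchings, but tests products of exponentially many polynomials. P. Koiran and S. Perifel, "VPSPACE and a transfer theorem over the reals", Comput. Complexity 18, 2009, make such tests efficient under an unproved algebraic hypothesis.

The present work uses the following earlier ideas.

- Discarding a constant fraction of the remaining possibilities is the halving method of learning theory; see N. Littlestone, Machine Learning 2, 1988. The closest precedent is I. Komargodski, M. Naor and E. Yogev, "White-box vs. black-box complexity of search problems", FOCS 2017. They use majority answers to solve total search problems with few queries when the black box has a short description.
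- Lemma 3 is a known property of complementarity problems; see A. Stickney and L. Watson, Math. Oper. Res. 3, 1978, and T. Szabó and E. Welzl, "Unique sink orientations of cubes", FOCS 2001. Infinitesimal regularization is used in that setting by B. Gärtner and I. Schurr, SODA 2006.
- Such orientations were counted through sign patterns in J. Foniok, B. Gärtner, L. Klaus and M. Sprecher, "Counting unique-sink orientations", Discrete Appl. Math. 163, 2014.

To my knowledge, the polynomial bounds drawn from these ideas below are new.

## SUMMARY

An ordinary cascade feeds back the best set it has seen. The cascade described here feeds back the set that is best according to a vote among all rankings of the subsets that are still possible. If that set is not optimal, the next pass refutes most of the voters. Kernel matrices can produce only $2^{\mathrm{poly}(n)}$ rankings, so this cannot happen often.

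When all subsets have support sets of size at most $s$, this gives a deterministic cascade with $O(sn^3\log n)$ optimizations of size at most $s+1$ (Theorem 1). With sampling, the expected cost is $O(s\log n)$ passes over the data and $s^{O(1)}\log n$ further optimizations of that size (Theorem 2). A second voting rule reduces any convex quadratic program to polynomially many linear systems (Theorem 3). Theorem 4 gives lower bounds for smaller optimizations.

These upper bounds count work on the data. They do not count the time needed to hold the vote, which is exponential in the construction given. The results therefore do not provide a practical solver, and they do not settle Smale's problem.

## BRIEF DESCRIPTION OF THE DRAWING

FIG. 1 shows the flow of information. No kernel value reaches the controller.

```
 controller ---- index sets ----> optimizations on at most s+1 vectors
     ^                                           |
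     +------- support sets and comparisons ------+
                        FIG. 1
```

## DETAILED DESCRIPTION

### The training problem

Let $\Omega=\{1,\dots,n\}$. Vector $i$ has a label $y_i=\pm1$, a feature vector $\phi_i$ and a required margin $t_i\in\mathbb R$. The kernel matrix is $K_{ij}=\langle\phi_i,\phi_j\rangle$. Ordinary classification has all $t_i=1$, and other margins arise in regression. For $S\subseteq\Omega$ and $0<C\le\infty$, put

$$P_S(w,b)=\tfrac12\|w\|^2+C\sum_{i\in S}\max\{0,\;t_i-y_i(\langle w,\phi_i\rangle+b)\},\qquad W(S)=\min P_S .$$

The case $C=\infty$ is the hard margin, with $\infty\cdot0=0$. In that case the constraints of $\Omega$ are assumed feasible.

The optimal $w$ is unique, and the optimal offsets form a closed interval. Let $f_S=(w_S,b_S)$ be the minimizer with least $|b|$. The **score** of $S$ is

$$v(S)=(W(S),\,b_S^2),$$

ordered lexicographically. A vector $i\notin S$ **violates** $S$ if $y_i(\langle w_S,\phi_i\rangle+b_S)<t_i$.

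For multipliers $\alpha\in\mathbb R^S$ and an offset $b$, let $r_i=t_i-y_i(\sum_{j\in S}\alpha_jy_jK_{ij}+b)$. The Karush-Kuhn-Tucker (KKT) conditions on $S$ are

$$\sum_i y_i\alpha_i=0,\qquad 0\le\alpha_i\le C,\qquad r_i>0\Rightarrow\alpha_i=C,\qquad r_i<0\Rightarrow\alpha_i=0. \tag{1}$$

They hold exactly when $\alpha$ is dual optimal and $(\sum_i\alpha_iy_i\phi_i,\,b)$ minimizes $P_S$. In that case

$$W(S)=\sum_i t_i\alpha_i-\tfrac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK_{ij}. \tag{2}$$

**Definition 1.** A **support set** of $S$ is an inclusion-minimal $B\subseteq S$ with $v(B)=v(S)$. The **width** of the problem is the largest size of a support set of any subset of $\Omega$.

By (1), vectors with zero multiplier only restrict $b$ to half-lines, and at most one such half-line is needed to fix the least $|b|$. A support set therefore consists of its own support vectors and at most one further vector. For a hard margin in $\mathbb R^d$, Helly's theorem bounds the width by $d+1$.

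**Definition 2.** A **controller of capacity $\kappa$** may submit any set of at most $\kappa$ indices for optimization, and it receives the indices of a support set. It may also compare the scores of sets it has submitted. It has no other access to the data. Its task is to name a support set of $\Omega$.

These operations correspond to the patent's two basic steps, filtering a subset and identifying the best set of a family.

A **pass** with a set $B$ optimizes $B$ and finds its violators. This can be done by evaluating the classifier $f_B$. By Lemma 1 below, it can also be done within Definition 2, by one parallel layer that optimizes the sets $B\cup\{i\}$.

From now on $n\ge2$, and $s\ge2$ is a known upper bound on the width.

### The voting cascade

A **ranking** is an ordering, with ties allowed, of the subsets of $\Omega$ of size at most $s$. The controller starts from a list $\mathcal L$ of rankings that depends only on $n$ and $s$. The list, constructed in Lemma 2, contains the ranking by score of every training problem. The controller repeats the following round.

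1. Look for a pair of sets for which none of the outcomes "below", "tied" and "above" holds in more than two thirds of $\mathcal L$. If there is such a pair, optimize both sets and compare them. Delete the rankings that disagree with the result, and end the round.
2. Otherwise every pair has a *prevailing* outcome, which holds in more than two thirds of $\mathcal L$. Choose a set $B$ that is below no other set in the prevailing outcomes, and make a pass with $B$.
3. If there is no violator, output a support set of $B$. Otherwise take a violator $i$ and a support set $B'$ of $B\cup\{i\}$. Delete the rankings in which $B'$ is not above $B$.

Steps 2 and 3 only need to certify $B$ or to produce a better set of size at most $s$. If larger optimizations are acceptable, one run of the patent's binary cascade with $B$ fed back serves equally well, for any partition of the data.

### The sampled cascade

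For large $n$, the voting cascade is placed inside Clarkson's reweighting scheme. Give every vector weight 1 and repeat the following.

1. Draw $6s^2$ vectors independently, with probabilities proportional to weight. Find a support set $B$ of the sampled set by the voting cascade.
2. Make a pass with $B$ over all of $\Omega$. If there is no violator, output $B$.
3. If the violators carry at most a fraction $1/(3s)$ of the total weight, double their weights.

### Formal proofs

One result from real algebraic geometry is used.

**Sign pattern theorem.** Let $g_1,\dots,g_J$ be integer polynomials in $p$ variables, with degree at most $D$ and coefficients of at most $L$ bits, where $J,D,L\ge2$. As $x$ ranges over $\mathbb R^p$, the vector $(\operatorname{sign}g_j(x))_j\in\{-1,0,1\}^J$ takes at most $(JD)^{O(p)}$ values. These values can be listed using work space polynomial in $p$, $\log J$, $\log D$ and $\log L$.

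See J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I", J. Symbolic Comput. 13, 1992. The work space formulation is given by Koiran and Perifel, cited above.

The polynomials used below come from determinants and products of a bounded number of determinants. Each coefficient can be computed in polynomial space by running through the terms of the expansion. Exponentially long lists are never stored, since any entry can be recomputed when needed.

**Lemma 1.** If $S\subseteq S'$, then $v(S)\le v(S')$. Equality holds if and only if no vector of $S'\setminus S$ violates $S$, and then $f_S=f_{S'}$.

*Proof.* The score $v(S)$ is the lexicographic minimum of $(P_S(w,b),b^2)$, and it is attained only at $f_S$. Since $P_S\le P_{S'}$,

$$v(S)\le(P_S(f_{S'}),\,b_{S'}^2)\le v(S').$$

Equality throughout forces $f_{S'}=f_S$ and $P_{S'}(f_S)=P_S(f_S)$. The last equation says that no added vector violates $S$. Conversely, that equation gives $v(S')\le(P_{S'}(f_S),b_S^2)=v(S)$. ∎

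**Lemma 2.** There is a list of $2^{O(sn^2\log n)}$ rankings, possibly with repetitions, that contains the ranking by score of every training problem on $n$ vectors. It can be generated in space polynomial in $n$.

*Proof.* Assume $s\le n$, since larger $s$ adds no sets. Fix the labels, and fix whether $C$ is finite. Joining the lists for all these choices costs a factor $2^{n+1}$. Regard the entries of $K$ and $t$, and $C$ if it is finite, as $O(n^2)$ real variables.

A *candidate* for $S$ is a choice of $|S|+1$ linear equations in $(\alpha,b)$ from

$$\textstyle\sum_i y_i\alpha_i=0,\qquad b=0,\qquad \alpha_i=0,\qquad \alpha_i=C,\qquad r_i=0\qquad(i\in S).$$

The equations $\alpha_i=C$ are omitted if $C=\infty$. A candidate is *valid* if its system is nonsingular and its solution satisfies (1). Its *value* is the pair formed by the right side of (2) and $b^2$.

For a training problem, $v(S)$ is the least value of a valid candidate. Indeed, every valid candidate is optimal, so its value is at least $v(S)$. For the other direction, take a solution of (1) with $b=b_S$. Form a polyhedron by imposing the first two conditions of (1) and, for each $i$,

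- $\alpha_i=C$ and $r_i\ge0$, if the chosen solution has $r_i>0$;
- $\alpha_i=0$ and $r_i\le0$, if it has $r_i<0$;
- $r_i=0$, otherwise.

Also impose $b\ge0$ if $b_S\ge0$, and $b\le0$ otherwise. This polyhedron is nonempty, contains no line, and consists of solutions of (1). The function $|b|$ is linear on it, so its minimum $|b_S|$ is attained at a vertex. That vertex is the solution of a valid candidate with value $v(S)$.

Over all $S$ with $|S|\le s$, there are at most $(n+1)^s2^{3s+2}=n^{O(s)}$ candidates. By Cramer's rule, their solutions are ratios of polynomials of degree $O(s)$. After clearing denominators, the signs of $n^{O(s)}$ polynomials of degree $O(s)$ determine which candidates are valid and how any two of their values compare.

The sign pattern theorem gives $2^{O(sn^2\log n)}$ sign vectors, which can be listed in polynomial space. Keep those for which every $S$ has a valid candidate. Each of them ranks the sets by least valid value, and these rankings form the list. ∎

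**Theorem 1.** On every training problem of width at most $s$, the voting cascade outputs a support set of $\Omega$ after $O(sn^2\log n)$ rounds and $O(sn^3\log n)$ optimizations, those of the passes included. Its controller is deterministic, has capacity $s+1$, and uses space polynomial in $n$.

*Proof.* First, the set $B$ of step 2 exists. Take any three sets. Each of their three prevailing outcomes fails in less than a third of $\mathcal L$, so some ranking satisfies all three outcomes. The prevailing outcomes are therefore transitive. They form a ranking, and this ranking has a top element.

If $B$ has no violator, Lemma 1 gives $v(B)=v(\Omega)$, so the output is correct. If $i$ violates $B$, then

$$v(B')=v(B\cup\{i\})>v(B),$$

and $|B'|\le s$ by the width assumption. By the choice of $B$, the prevailing outcome for this pair does not put $B'$ above $B$. So less than a third of $\mathcal L$ survives step 3.

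At most two thirds of $\mathcal L$ survive a comparison in step 1, and the true ranking is never deleted. The number of rounds is thus at most $1+\log_{3/2}|\mathcal L|$ for the initial list. By Lemma 2, this is $O(sn^2\log n)$. Each round uses at most $n+1$ optimizations, each on at most $s+1$ vectors.

The controller stores only the comparisons learned so far. It counts votes by regenerating the list and checking each ranking against them. This takes polynomial space. ∎

A cascade that produces the final classifier in one of its optimizations must hold a support set of $\Omega$, which can have $s$ elements. For such cascades, capacity $s+1$ is within one vector of the worst-case minimum.

**Theorem 2.** On every training problem of width at most $s$, the sampled cascade outputs a support set of $\Omega$. It has capacity $s+1$ and a polynomial-space controller. In expectation it uses at most $6s\ln n+2$ passes over $\Omega$ and $O(s^8\log s\log n)$ further optimizations.

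*Proof.* The analysis of the outer loop is Clarkson's. It is repeated here to cover soft margins. Let $R$ be the sampled set and $\ell=6s^2$. By Lemma 1, $R$ and its support set $B$ have the same set $V$ of violators. If $V$ is empty, then $v(B)=v(\Omega)$.

The expected fraction of the weight on $V$ is the probability that one more draw violates $R$. Fix a support set of all $\ell+1$ draws. A draw that violates the other $\ell$ occurs only once, and by Lemma 1 it belongs to that support set. By symmetry, the probability is at most $s/(\ell+1)<1/(6s)$. Markov's inequality shows that each iteration stops or doubles weights with probability at least $1/2$.

Fix a support set $B^*$ of $\Omega$. If $V$ misses $B^*$, then $v(R)=v(R\cup B^*)=v(\Omega)$, so $V$ is empty. Every doubling therefore affects a member of $B^*$. After $j$ doublings,

$$2^{j/s}\le\text{total weight}\le n\,e^{j/(3s)},$$

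which gives $j\le3s\ln n$. The expected number of iterations is at most $2(3s\ln n+1)$. By Theorem 1, each sample costs $O(s^7\log s)$ optimizations. ∎

The next result removes the quadratic programming solver from the optimizations. Any convex quadratic program can be written, at a constant factor in size, as

$$\min\ \tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax\ge a,\ \ x\ge0,$$

with $H$ symmetric and positive semidefinite. Its optimal primal-dual pairs are exactly the solutions $z\in\mathbb R^N$ of

$$z\ge0,\quad u=Mz+q\ge0,\quad z^Tu=0,\qquad M=\begin{pmatrix}H&-A^T\\A&0\end{pmatrix},\quad q=\begin{pmatrix}c\\-a\end{pmatrix}. \tag{3}$$

Here $z^TMz\ge0$ for all $z$. The SVM dual has this form with $N\le2n+2$.

For $\varepsilon>0$, every principal submatrix of $M+\varepsilon I$ is nonsingular. So for each $B\subseteq\{1,\dots,N\}$ there is a unique pair $(z,u)$ with

$$u=(M+\varepsilon I)z+q,\qquad u_i=0\ \ (i\in B),\qquad z_i=0\ \ (i\notin B). \tag{4}$$

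Record the errors of this guess as

$$E(B)=\{i\in B:z_i\le0\}\cup\{i\notin B:u_i<0\}.$$

**Lemma 3.** For each $\varepsilon>0$, the map $E$ is a bijection on the subsets of $\{1,\dots,N\}$.

*Proof.* Suppose $E(B)=E(B')$, with corresponding pairs $(z,u)$ and $(z',u')$. The product $(z_i-z_i')(u_i-u_i')$ vanishes if $i$ lies in both sets or in neither.

If $i\in B\setminus B'$, the product equals $-z_iu_i'$. Since the error sets agree, either $z_i\le0$ and $u_i'<0$, or $z_i>0$ and $u_i'\ge0$. In both cases the product is nonpositive. The same holds on $B'\setminus B$. Hence

$$\varepsilon\|z-z'\|^2\le(z-z')^T(u-u')\le0,$$

so $z=z'$ and $u=u'$.

An index $i\in B\setminus B'$ would now have $z_i=0$ and $u_i'=0$. It would lie in $E(B)$ but not in $E(B')$. So there is no such index, and by symmetry $B=B'$. An injective map of a finite set to itself is a bijection. ∎

**Theorem 3.** For every convex quadratic program with real coefficients, a deterministic procedure finds a solution of (3) or reports that none exists. It solves $O(N^3)$ systems (4), with $\varepsilon$ as a formal parameter, and performs $O(N^7)$ arithmetic operations and sign tests on the data. All other work is done by a controller that sees only the sets $E(B)$ and uses space polynomial in $N$.

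*Proof.* **Evaluating a guess.** The determinant $\Delta_B(\varepsilon)=\det(M_{BB}+\varepsilon I)$ is monic and has no positive root, so it is positive for $\varepsilon>0$. The quantities $\Delta_Bz_i$ and $\Delta_Bu_i$ are polynomials in $\varepsilon$ of degree at most $N$. Their coefficients are integer polynomials of degree $O(N)$ in the entries of $M$ and $q$.

For small $\varepsilon>0$, each of these quantities has the sign of its lowest nonzero coefficient, or is identically zero. From now on $E$ denotes the map for all sufficiently small $\varepsilon>0$. It is a bijection by Lemma 3.

The coefficients are obtained from the Faddeev-LeVerrier recurrence. With $k=|B|$, $G_1=I$ and $\gamma_0=1$, put

$$\gamma_j=\operatorname{tr}(M_{BB}G_j)/j,\qquad G_{j+1}=\gamma_jI-M_{BB}G_j .$$

Then

$$\Delta_B=\sum_{j=0}^k\gamma_j\varepsilon^{k-j},\qquad \Delta_Bz_B=-\sum_{j=1}^k\varepsilon^{k-j}G_jq_B,$$

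and $\Delta_Bu$ follows from (4). So $E(B)$ costs $O(N^4)$ operations.

**Choosing the guesses.** The whole map $E$ is determined by the signs of $2^{O(N)}$ polynomials of degree $O(N)$ in $N^2+N$ variables. There are $2^{O(N^3)}$ sign vectors. Let $\mathcal L$ list the resulting maps, keeping only the bijections. The true map is among them.

Every nonempty list of bijections admits a set $B$ with the following property:

> No nonempty set is the value at $B$ of more than half of the maps in the list.

Suppose otherwise. Then every $B$ has a nonempty majority value $\bar E(B)$. For $B\ne B'$, the two majorities share a map. That map is injective, so $\bar E(B)\ne\bar E(B')$. Thus $\bar E$ sends $2^N$ sets injectively into the $2^N-1$ nonempty sets, which is impossible.

The controller chooses such a $B$ and asks for $E(B)$. If the answer is nonempty, it deletes the maps that disagree, which removes at least half of the list. The true map always survives. After $O(N^3)$ guesses it therefore finds $B$ with $E(B)=\emptyset$. As in Theorem 1, it stores only the answers and regenerates the list in polynomial space.

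**Removing the parameter.** For this $B$ and all small $\varepsilon>0$, the vectors $z(\varepsilon)$ and $u(\varepsilon)$ are nonnegative and orthogonal. If $z(\varepsilon)$ has a finite limit as $\varepsilon\downarrow0$, that limit solves (3).

Conversely, suppose $(z^*,u^*)$ solves (3). Then

$$0\ge(z-z^*)^T(u-u^*)=(z-z^*)^TM(z-z^*)+\varepsilon(z-z^*)^Tz\ge\varepsilon(z-z^*)^Tz .$$

This gives $\|z(\varepsilon)\|\le\|z^*\|$, and a bounded rational function has a finite limit.

So (3) is solvable exactly when the limit is finite. The lowest-order coefficients of $\Delta_Bz_i$ and $\Delta_B$ decide this, and they give the limit with at most $N$ divisions. ∎

**Corollary 1.** Exact SVM training, convex quadratic programming and linear programming have algebraic computation trees of polynomial depth. If $\mathrm P=\mathrm{PSPACE}$, they have polynomial-time algorithms over the reals, which are strongly polynomial on rational input. For SVM training, the kernel matrix is the input.

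*Proof.* For fixed $N$, the controller's choices depend only on earlier sign tests. Unfolding them gives a tree of depth $O(N^7)$. Feasibility of linear inequalities is the case of a zero objective, and that case also distinguishes infeasible programs from unbounded ones.

Each bit of the next guess is a polynomial-space function of $N$, written in unary, and of a history of $O(N^4)$ bits. If $\mathrm P=\mathrm{PSPACE}$, it is computable in time polynomial in $N$.

Every guess is evaluated afresh from the input. Each number computed before the final divisions is a polynomial of degree $O(N)$ in the input, with coefficients of polynomial bit length. On rational input, all numbers therefore have polynomial bit length. ∎

**Corollary 2.** A training problem of width at most $s$ can be solved exactly with an expected $O(ns^2\log n)+s^{O(1)}\log n$ kernel evaluations and arithmetic operations on the data. The controller's time is not counted.

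*Proof.* Use Theorem 2, and make each pass over $\Omega$ by evaluating the classifier at cost $O(ns)$. Carry out each optimization by Theorem 3. A dual solution gives $W$ by (2) and the interval of optimal offsets by (1), and hence the score. Deleting vectors one at a time, whenever the score is unchanged, gives a support set. ∎

The last theorem shows that the width assumption cannot simply be weakened to a bound on the final number of support vectors.

**Theorem 4.** Let $2\le k\le\kappa<m$. Consider a randomized controller of capacity $\kappa$ that makes at most $\nu$ optimizations. Suppose it succeeds with probability at least $1/2$ on every hard-margin linear problem in one of the following settings.

(a) There are $m+2$ vectors with individual margins $t_i$. The width is $m+1$, and the support set of $\Omega$ has $k+2$ elements. Comparisons are allowed.

(b) There are $m+1$ vectors with all $t_i=1$. The support set of $\Omega$ has $k+1$ elements. The controller receives support sets but makes no comparisons.

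Then

$$\nu+1\ \ge\ \frac12\binom mk\Big/\binom\kappa k\ \ge\ \frac12\Big(\frac m\kappa\Big)^k .$$

*Proof.* Choose a uniformly random $k$-element set $T\subseteq\{1,\dots,m\}$. Let $e_0,\dots,e_m$ be orthonormal, and write $S^\circ=S\cap\{1,\dots,m\}$. There is one negative vector $o$, with $\phi_o=0$, and all other vectors are positive. The parameter $\eta>0$ is taken small enough for all of the finitely many pairs $S,T$.

**Construction for (a).** Put $t_o=0$. For $1\le i\le m$, put $t_i=2^i$ and

$$\phi_i=e_i\ \ (i\in T),\qquad \phi_i=e_i+\eta e_0\ \ (i\notin T).$$

Add a vector $h$ with

$$\phi_h=\eta^2e_0-\sum_{i\in T}2^{-i}e_i,\qquad t_h=\tfrac12-k .$$

If $o\notin S$, then $w_S=0$, and $b_S$ is the largest of $0$ and the margins in $S$. The score does not depend on $T$.

If $o\in S$, then $b_S=0$. First suppose $h\notin S$. At $\eta=0$, the constraints of $S^\circ$ are linearly independent and have positive multipliers. So, as $\eta\to0$,

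$$w_S\to\sum_{i\in S^\circ}2^ie_i,\qquad W(S)\to\tfrac12\sum_{i\in S^\circ}4^i. \tag{5}$$

If $T\not\subseteq S$, the limit satisfies the constraint of $h$ strictly, so adding $h$ changes nothing. Different sets $S^\circ$ have different limiting values in (5), and $W(S)=0$ when $S^\circ$ is empty. Hence all comparisons among sets not containing $T$, and the support sets of those sets, follow one rule that does not depend on $T$.

On $T\cup\{o,h\}$ the solution is

$$w=\sum_{i\in T}2^ie_i+\frac{e_0}{2\eta^2},$$

and it satisfies all the other constraints. Its objective tends to infinity as $\eta\to0$. Every set missing a member of $T\cup\{o,h\}$ has bounded objective. So $T\cup\{o,h\}$ is the unique support set of $\Omega$.

By (5), $\Omega\setminus\{h\}$ is its own support set. Since $k<m$, the set $\Omega$ is not. The width is therefore $m+1$.

**Construction for (b).** Put

$$\phi_i=e_i-\frac1k\sum_{j\in T}e_j+\eta e_0\ \ (i\in T),\qquad \phi_i=e_i+2\eta e_0\ \ (i\notin T).$$

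A nonempty set with only one class has score $(0,1)$. Let the solver return its least index.

For a set with both classes, $b_S=-1$ and the constraints are $\langle w,\phi_i\rangle\ge2$. Suppose $j=|S\cap T|<k$. At $\eta=0$, the positive vectors of $S$ are linearly independent. Their multipliers are $2/(1-j/k)$ on $T$ and $2$ elsewhere. Independence and positivity persist for small $\eta$, so the support set is $S$ itself and $W(S)$ stays bounded. Again the answers follow a rule that does not depend on $T$.

Averaging the constraints of $T$ gives $\eta\langle w,e_0\rangle\ge2$, and $w=(2/\eta)e_0$ satisfies every constraint. So $W(\Omega)=2/\eta^2$, and the unique support set of $\Omega$ is $T\cup\{o\}$.

**Counting.** Fix the controller's random choices, and run it for at most $\nu$ optimizations against the rule that does not depend on $T$. This fixes a sequence of submitted sets and at most one output. The real run agrees with this run until a submitted set contains $T$.

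Each submitted set contains $T$ with probability at most $\binom\kappa k/\binom mk$. The fixed output is correct with probability at most $1/\binom mk$. The success probability is therefore at most $(\nu+1)\binom\kappa k/\binom mk$, which proves the first inequality. The second follows from $(m-i)/(\kappa-i)\ge m/\kappa$ for $0\le i<k$. ∎

In setting (a), take $k=\lceil m/2\rceil$ and $\kappa=m-j\ge k$. A random $T$ avoids $j$ given indices with probability at most $2^{-j}$, so $\nu+1\ge2^{j-1}$. Here the width is $s=m+1$, and the final support set has only about $s/2$ elements. Yet capacity $s-\omega(\log s)$ requires superpolynomially many optimizations, while capacity $s+1$ always permits polynomially many. I do not know whether such a lower bound holds for unit margins when comparisons are allowed.

## What is established is:

1. For every kernel and penalty, a training problem of width at most $s$ can be solved exactly by polynomially many optimizations on at most $s+1$ vectors each. The controller uses polynomial space, and its time is not counted.

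2. Under the conditions of item 1, an expected $O(s\log n)$ passes over the data and $s^{O(1)}\log n$ further optimizations suffice.

3. Convex quadratic programs with $N$ variables and constraints, including SVM duals and linear programs, have algebraic computation trees of depth $O(N^7)$. If Smale's ninth problem has a negative answer, then $\mathrm P\ne\mathrm{PSPACE}$.

4. A small final support set does not by itself allow few small optimizations. With $k+O(1)$ support vectors among $m+O(1)$ vectors, a controller of capacity $\kappa$, where $2\le k\le\kappa<m$, can need $\tfrac12(m/\kappa)^k-1$ optimizations. This holds for individual margins with comparisons, and for unit margins without them.
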